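\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm,cite}
\floatname{algorithm}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\el}{\epsilon_{\mathrm{loc}}}
\newcommand{\eg}{\epsilon_{\mathrm{glob}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{The Critical Privacy Budget for Exact Recovery in $h$-uniform Hypergraphs: Critical Window and Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
This paper determines the smallest privacy budget that permits exact recovery of two equal communities in the $h$-uniform stochastic block model under $(\epsilon,\delta)$-hyperedge differential privacy (DP). Earlier work gave sufficient conditions for particular mechanisms at a fixed order $h$. For fixed $h$, and for $\delta=n^{-t}$ or $\delta=0$, we give a necessary and sufficient condition over all mechanisms. The transition lies below an explicit constant by an explicit multiple of $\log\log n/\log n$, and its window has width $O(1/\log n)$. We also find the sharp threshold for every order $h=O(\log n)$ and every decay rate of $\delta$. It is the larger of a local budget, caused by single nodes, and a global budget, caused by partitions far from the true one. The global budget appears only when $h$ is of order $\log n$ and $\delta$ is exponentially small or zero. As a result, pure DP and $(\epsilon,1/n)$-DP have the same threshold at every fixed order, but can have different thresholds at logarithmic order.
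\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} sensitive records describe groups, such as the parties to a transaction or the people at a meeting. These records form a hypergraph, and a published community structure can disclose whether a particular record exists. Hyperedge differential privacy limits this disclosure through a budget $(\epsilon,\delta)$. A basic question is how small the budget can be if every node must still be classified correctly.

Zahedi Moghaddam and Nosratinia~\cite{source} raised this question for the $h$-uniform stochastic block model ($h$-HSBM) with in-cluster and cross-cluster parameters $a>b$. Their main theorem states that a stability-based mechanism achieves exact recovery with $\delta=n^{-t}$ when
\begin{equation}\label{eq:old}
\epsilon\ge\frac{t+1}{2}\log\frac ab
\quad\text{and}\quad
a+b-\sqrt{\frac{(t+1)^2}{4\epsilon^2}\Big(\frac h{h-1}\Big)^{2h-2}+4ab}\ \ge\ 2^{h-1}.
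\end{equation}
This is a sufficient condition for one mechanism at a fixed order. It leaves open what the best mechanism can do, and what happens when hyperedges become large.

\subsection{Contribution}

We answer both questions. Table~\ref{tab:main} summarizes the results.

First, for fixed $h$ we replace~\eqref{eq:old} by a necessary and sufficient condition (Theorem~\ref{thm:window}). There are explicit constants $\el(t)$ and $c_t>0$ such that, above the non-private threshold, exact recovery is possible if and only if
\[
\big(\epsilon-\el(t)\big)\log n+c_t\log\log n\to+\infty .
\]
The constant $\el(t)$ is always smaller than $\frac12\log(a/b)$, even for $\delta=0$. It tends to zero as $a$ grows, whereas the budget in~\eqref{eq:old} tends to infinity.

Second, we find the sharp threshold for all $h=O(\log n)$ and all decay rates of $\delta$ (Theorem~\ref{thm:main}). At $h\sim\kappa\log n$, a second obstruction appears that has no counterpart at fixed order. It comes from the exponentially many partitions far from the true one, and it vanishes as soon as $\delta=e^{-o(n)}$.

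One mechanism attains all of these limits. It is private on every input hypergraph. The results are information-theoretic: the mechanism uses $a$ and $b$, and we do not claim that it is computationally efficient.

\begin{table}[ht]
\centering
\caption{Conditions for private exact recovery. The constants are defined in Section~\ref{sec:budget}.}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
Result & Order & $\delta$ & Condition & Status\\ \hline
\cite[Thm.~1]{source} & fixed & $n^{-t}$ & \eqref{eq:old} & sufficient\\
Theorem~\ref{thm:window} & fixed & $n^{-t}$ or $0$ & $(\epsilon-\el(t))\log n+c_t\log\log n\to\infty$ & necessary and sufficient\\
Theorem~\ref{thm:main} & $O(\log n)$ & $n^{-t}$ & $\epsilon>\el(t)$ & sharp\\
Theorem~\ref{thm:main} & $\sim\kappa\log n$ & $e^{-\nu n}$ & $\epsilon>\max\{\epsilon_0,\min\{\epsilon_g,\kappa\nu/(\alpha-\xi)\}\}$ & sharp\\
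Theorem~\ref{thm:main} & $\sim\kappa\log n$ & $0$ & $\epsilon>\max\{\epsilon_0,\epsilon_g\}$ & sharp
\end{tabular}
\end{table}

\subsection{Related Works}

\subsubsection{Exact recovery thresholds in graphs}
The non-private threshold is due to Abbe, Bandeira and Hall~\cite{abh} and to Mossel, Neeman and Sly~\cite{mns}. The latter work gives a necessary and sufficient condition, and Theorem~\ref{thm:window} is a private counterpart of it. Our local converse borrows from these papers the idea of counting nodes with an unusually small majority.

\subsubsection{Exact recovery thresholds in $h$-uniform hypergraphs}
For fixed $h$, Kim, Bandeira and Goemans~\cite{kbg} located the threshold at $(\sqrt a-\sqrt b)^2=2^{h-1}$, and Zhang and Tan~\cite{zt} treated general models. Ahn, Lee and Suh~\cite{als} allowed a growing order for noisy parity measurements, where the scales $n\log n/h$ and $n$ also compete. None of these works involves privacy.

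\subsubsection{Community detection under differential privacy}
The closest work is~\cite{source}, which builds on the graph results of Seif \emph{et al.}~\cite{seif}. For graphs, Chen \emph{et al.}~\cite{chen} gave a polynomial-time algorithm and a pure-DP lower bound that is tight up to constant factors. They left the gap under $(\epsilon,\delta)$-DP open. Further efficient algorithms appear in~\cite{nv,ca} for exact recovery and in~\cite{css} for weak and almost exact recovery. Node privacy is studied in~\cite{kz}. These papers do not determine the critical constant under edge or hyperedge privacy.

Our mechanism weights each output by an edit distance, as does the inverse sensitivity version~\cite{ad} of the exponential mechanism~\cite{mt}. Extending a mechanism from typical inputs to all inputs is the idea of~\cite{bcsz}. Those general constructions lose a factor of two in $\epsilon$ through normalization, a loss that we must avoid. Our converses refine the packing method~\cite{ht}.

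\section{Problem Settings}

\subsection{$h$-HSBM and Exact Recovery}

Let $n$ be even. A hypergraph $H$ is a set of $h$-subsets of $[n]$. For a labeling $\sigma\in\{\pm1\}^n$, let $\cI_\sigma$ be the family of $h$-subsets on which $\sigma$ is constant. Under the law $P_\sigma$, the $h$-subsets are present independently, those in $\cI_\sigma$ with probability $p$ and the others with probability $q$, where
\[
p=\frac{a\log n}{\binom{n-1}{h-1}},\qquad q=\frac{b\log n}{\binom{n-1}{h-1}},\qquad a=2^{h-1}\alpha,\qquad b=2^{h-1}\beta .
\]
The numbers $\alpha>\beta>0$ are constants. The order $h\ge2$ may depend on $n$, and we write
\[
L=\log n,\qquad M=nL/h,\qquad h/L\to\kappa\in[0,\infty).
\]
For fixed $h$, this is the setting of~\cite[Thm.~1]{source}.

Let $\Sigma$ be the set of balanced labelings, with $\sigma$ and $-\sigma$ identified. The \emph{distance} between two members of $\Sigma$ is their Hamming distance, minimized over the sign. Since $h=O(L)$, we have $p=O(L/n)$ and, for $\sigma\in\Sigma$,
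\begin{equation}\label{eq:means}
p\tbinom{n/2-1}{h-1}=\alpha L+o(1),\qquad p\tbinom{n/2}{h-1}=\alpha L+o(1),\qquad p|\cI_\sigma|=(1+o(1))\alpha M .
\end{equation}
The same relations hold for $q$ and $\beta$.

We write $\sigma^S$ for $\sigma$ with the labels in $S$ reversed, and $\sigma^v$ for $\sigma^{\{v\}}$. The in-cluster count and the \emph{margin} of a node $v$ are
\[
N_\sigma(H)=|H\cap\cI_\sigma|,\qquad D_v(\sigma,H)=N_\sigma(H)-N_{\sigma^v}(H).
\]
Adding or deleting one hyperedge changes any difference $N_\sigma-N_\tau$ by at most one. It changes $D_v$ only if the hyperedge contains $v$.

\subsection{$(\epsilon,\delta)$-hyperedge Differential Privacy}

A mechanism maps a hypergraph to a random element of $\Sigma\cup\{\perp\}$, where $\perp$ counts as a failure.

\begin{definition}\label{def:dp}
A mechanism $\cM$ is $(\epsilon,\delta)$-hyperedge DP if, whenever $|H\triangle H'|=1$, every set $\mathcal O$ of outputs satisfies
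\[
\Pr(\cM(H)\in\mathcal O)\le e^\epsilon\Pr(\cM(H')\in\mathcal O)+\delta .
\]
\end{definition}

\begin{definition}
Let $\pi_n(\epsilon,\delta)$ be the maximum of $\Pr(\cM(H)=\sigma)$ over all such mechanisms, where $\sigma$ is uniform on $\Sigma$ and $H\sim P_\sigma$. Private exact recovery is possible if $\pi_n(\epsilon,\delta)\to1$.
\end{definition}

The quantity $\pi_n$ is nondecreasing in both arguments.

\section{Differentially Private Community Detection at the Critical Budget}

\subsection{The Critical Budget}\label{sec:budget}

Define
\[
\psi(\lambda)=\alpha(1-e^{-\lambda})+\beta(1-e^{\lambda}),\qquad I(\lambda)=\psi(\lambda)-\lambda\psi'(\lambda),\qquad J(x)=x\log\frac x\beta-x+\beta .
\]
Put $\lambda_*=\frac12\log(a/b)$. On $[0,\lambda_*]$, both $\psi$ and $I$ increase strictly from $0$ to $(\sqrt\alpha-\sqrt\beta)^2$. The function $J$ increases from $0$ on $[\beta,\infty)$. The non-private recovery conditions turn out to be
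\begin{equation}\label{eq:np}
(\sqrt\alpha-\sqrt\beta)^2>1\qquad\text{and}\qquad J(\alpha)>\kappa\log2 .
\end{equation}
Under~\eqref{eq:np}, each equation in the next two definitions has a unique root in the stated interval.

\begin{definition}[Local budget]
Define $\lambda_0\in(0,\lambda_*)$, $d_0>0$, $\epsilon_0\in(0,\lambda_0)$ and $t_c\in(0,1)$ by
\[
I(\lambda_0)=1,\qquad d_0=\psi'(\lambda_0),\qquad \psi(\epsilon_0)+\epsilon_0d_0=1,\qquad t_c=1-I(\epsilon_0).
\]
For $t\in[0,\infty]$, let $\bar t=\min\{t,t_c\}$. Define $\lambda_1\in[\epsilon_0,\lambda_0]$, $d_1$ and the local budget by
\[
I(\lambda_1)=1-\bar t,\qquad d_1=\psi'(\lambda_1),\qquad \el(t)=\frac{\bar t}{d_0+d_1}.
\]
\end{definition}

The function $\el$ is continuous. The identity $\lambda_1(d_0+d_1)-\bar t=\psi(\lambda_1)+\lambda_1d_0-1$ shows that $\el=\lambda_1=\epsilon_0$ for $t\ge t_c$, and that $\el<\lambda_1$ for $t<t_c$. Concavity of $\psi$ gives $\el\le\epsilon_0$ for all $t$.

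\begin{definition}[Global budget]
If $\kappa=0$, let $\eg=0$. Otherwise define $\epsilon_g\in(0,\log(a/b))$ and $\xi\in(\beta,\alpha)$ by
\[
\alpha\epsilon_g-\beta(e^{\epsilon_g}-1)=\kappa\log2=J(\xi),
\]
and for $\nu\in[0,\infty]$ let
\[
\eg(\nu)=\min\Big\{\epsilon_g,\ \frac{\kappa\nu}{\alpha-\xi}\Big\}.
\]
\end{definition}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $\epsilon>0$ be a constant. Suppose that $\log(1/\delta)/\log n\to t\in[0,\infty]$ and $\log(1/\delta)/n\to\nu\in[0,\infty]$, where $t=\nu=\infty$ for $\delta=0$. If~\eqref{eq:np} holds, then
\[
\pi_n(\epsilon,\delta)\to
\begin{cases}
1,&\epsilon>\max\{\el(t),\eg(\nu)\},\\
0,&\epsilon<\max\{\el(t),\eg(\nu)\}.
\end{cases}
\]
If either inequality in~\eqref{eq:np} is strictly reversed, every estimator, private or not, has success probability $o(1)$.
\end{theorem}

To describe the transition itself, put
\[
\epsilon_t(w)=\el(t)-c_t\frac{\log\log n}{\log n}+\frac w{\log n},\qquad
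c_t=\frac{\el(t)}{2(d_0+d_1)}\Big(\frac1{\lambda_0}+\frac{\mathbf 1\{t<t_c\}}{\lambda_1}\Big).
\]

\begin{theorem}[Critical window]\label{thm:window}
Let $h$ be fixed and $(\sqrt a-\sqrt b)^2>2^{h-1}$. Let $\delta=n^{-t}$ with $t\in(0,\infty]$, where $t=\infty$ means $\delta=0$. Write an arbitrary positive sequence of budgets as $\epsilon=\epsilon_t(w_n)$. Private exact recovery is possible if and only if $w_n\to+\infty$. If $w_n\to-\infty$, then $\pi_n(\epsilon,\delta)\to0$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:window}]
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Condition~\eqref{eq:old} implies both $(\sqrt a-\sqrt b)^2>2^{h-1}$ and $\epsilon>\lambda_*>\epsilon_0$. Hence its whole region is achievable with $\delta=0$ and a strictly smaller $\epsilon$. Moreover, $\epsilon_0d_0\le\psi(\epsilon_0)\le\epsilon_0\alpha$ gives $1/(\alpha+d_0)\le\epsilon_0\le1/(2d_0)$. As $a\to\infty$ with $b$ and $h$ fixed, we have $d_0\sim\alpha$, and so $\epsilon_0\sim2^{h-2}/a$.
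\end{remark}

\begin{remark}
For fixed $h$, recovery is possible at $\epsilon=\el(t)$ itself, because $c_t>0$. Allowing $\delta=n^{-t}$ with $t\ge t_c$ changes neither the threshold nor the window of pure DP. The threshold is continuous at $t_c$, but the coefficient $c_t$ jumps there.
\end{remark}

\begin{remark}
Suppose that $\alpha\epsilon_0-\beta(e^{\epsilon_0}-1)<\kappa\log2<J(\alpha)$. Then pure DP has threshold $\epsilon_g>\epsilon_0$, while every $\delta\le1/n$ with $\delta=e^{-o(n)}$ has threshold $\epsilon_0$.
\end{remark}

\begin{remark}
We do not compare with the conditions stated for sampling mechanisms in~\cite[Thms.~3 and~4]{source}. For $h=3$, $a=8$, $b=1$ and large $\epsilon$, both conditions hold although $(\sqrt a-\sqrt b)^2<2^{h-1}$. By~\cite{kbg}, they therefore need additional hypotheses.
\end{remark}

\subsection{Typicality-based Mechanism}

The mechanism gives each labeling a weight that decays with the number of hyperedge changes needed to make the input typical for that labeling. It does not normalize these weights. The main work is to show that their sum is at most one on every input.

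Assume~\eqref{eq:np}. Choose a constant $t\in(0,\infty]$ and a sequence $w\to\infty$ with $w\le L^{1/3}$. Set
\begin{gather*}
k_0=d_0L+\frac{\log L}{2\lambda_0},\qquad k_1=d_1L+\mathbf 1\{t<t_c\}\frac{\log L}{2\lambda_1},\\
A=\sqrt w,\qquad k=k_0-A,\qquad \epsilon_1=\epsilon_t(w).
\end{gather*}
Two cutoffs let the mechanism use $\delta$.
\begin{itemize}
\item Let $K=\lceil k_1\rceil$ if $t<t_c$, and $K=\infty$ otherwise.
\item If $\kappa>0$ and $\eg(\nu)<\epsilon\le\epsilon_g$, fix $\theta\in(\kappa\nu/\epsilon,\alpha-\xi)$ and let $\Theta=\lfloor\theta M\rfloor$. Otherwise let $\Theta=\infty$.
\end{itemize}
We also use
\begin{gather*}
\varphi(j)=e^{-\epsilon_1(k+j)-\lambda_0(j-K)_+},\qquad \ell(s)=\min\{sL,M\},\\
c_0=\frac1{5+5\lambda_*},\qquad \gamma=\frac{c_0\min\{1,\el(t)\}}{12},\qquad C_0=\frac6\gamma .
\end{gather*}
Two members of $\Sigma$ at distance $s$ are \emph{near} if $s<n^{1-2\gamma}$. They are \emph{far} if $\kappa>0$ and $s>n/\sqrt h$. Otherwise their distance is \emph{intermediate}.

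For $S\subseteq[n]$, call a hyperedge $E\in H$ \emph{$S$-linked} if $|E\cap S|\ge2$ and $\sigma$ is constant on $E\setminus S$, which may be empty. Let $\Gamma_S(\sigma,H)$ be the sum of $|E\cap S|$ over the $S$-linked hyperedges.

\begin{definition}[Typical hypergraphs]
For $\sigma\in\Sigma$, let $T_\sigma$ be the set of hypergraphs $H$ with the following properties.
\begin{itemize}
\item[(T1)] $k\le D_v(\sigma,H)\le(2\alpha+2)L$ for every $v$, and $\sum_v\varphi(D_v(\sigma,H))\le e^{-3A}$.
\item[(T2)] $\Gamma_S(\sigma,H)\le C_0|S|$ whenever $|S|\le2n^{1-\gamma}$.
\item[(T3)] $N_\sigma(H)-N_\tau(H)\ge c_0\ell(s)$ for every $\tau\in\Sigma$ at an intermediate distance $s$ from $\sigma$.
\end{itemize}
If $\kappa>0$, we also require the next two properties, with the sequence $\eta\to0$ from Lemma~\ref{lem:typical}.
\begin{itemize}
\item[(T4)] $|N_\sigma(H)-\alpha M|\le\eta M$, and $N_\tau(H\cap\cI_\sigma)\le\eta^3M$ for every $\tau$ far from $\sigma$.
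\item[(T5)] $\max_{\tau\in\Sigma}N_\tau(H\setminus\cI_\sigma)\le(\xi+\eta)M$, and $\sum_{\tau\in\Sigma}e^{\epsilon_gN_\tau(H\setminus\cI_\sigma)}\le e^{(\epsilon_g\alpha+\eta)M}$.
\end{itemize}
\end{definition}

\begin{algorithm}[H]
\caption{: $\cM_{\rm typ}(H)$}
\begin{algorithmic}[1]
\STATE For each $\sigma\in\Sigma$, compute $\rho_\sigma(H)=\min_{H'\in T_\sigma}|H\triangle H'|$.
\STATE Call $\sigma$ \emph{admissible} for $H$ if $\rho_\sigma(H)\le\Theta$ and $D_v(\sigma,H)\ge-K$ for every $v$.
\STATE Set $G(\sigma,H)=1/(1+e^{\epsilon\rho_\sigma(H)-A})$ if $\sigma$ is admissible, and $G(\sigma,H)=0$ otherwise.
\STATE Output each $\sigma$ with probability $(1-e^{-A})G(\sigma,H)$. Output $\perp$ with the remaining probability.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
With $t$ and $w$ as above, let $\epsilon\ge\epsilon_t(w)$. If $t<t_c$, assume that $\delta\ge n^{-t}$ and $\log h=o(w)$. If $\kappa>0$, assume that $\log(1/\delta)/n\to\nu$ and that $\epsilon>\eg(\nu)$ is a constant. For all large $n$, $\cM_{\rm typ}$ is well defined and $(\epsilon,\delta)$-hyperedge DP. It recovers each $\sigma\in\Sigma$ with probability $1-o(1)$.
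\end{theorem}

\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Converse Bounds}

The local budget has the following interpretation. The weakest nodes have margin about $d_0L$, and about $n^{\bar t}$ nodes have margin about $d_1L$. Changing $(d_0+d_1)L$ hyperedges turns any of the latter into a weak but still typical member of the other community. Privacy forces a probability of about $n^{-\epsilon(d_0+d_1)}$ on each of these alternatives, and the probabilities must sum to at most one.

\begin{theorem}[Local converse]\label{thm:loc}
Let $(\sqrt\alpha-\sqrt\beta)^2>1$ and $t\in(0,\infty]$. For constant $w$, put $\bar\pi(w)=\limsup_n\pi_n(\epsilon_t(w),n^{-t})$. Then $\bar\pi(w)<1$ for every $w$, and $\bar\pi(w)\to0$ as $w\to-\infty$. If instead $(\sqrt\alpha-\sqrt\beta)^2<1$, every estimator has success probability $o(1)$.
\end{theorem}

For the global budget, start from a hypergraph with no planted structure. When $\kappa>0$, only $O(n)$ changes are needed to plant any one of the $2^{n-o(n)}$ labelings in it.

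\begin{theorem}[Global converse]\label{thm:glob}
Let $0<\kappa\log2<J(\alpha)$ and $\log(1/\delta)/n\to\nu$. Then $\pi_n(\epsilon,\delta)\to0$ for every constant $\epsilon\in(0,\eg(\nu))$. If instead $\kappa\log2>J(\alpha)$, every estimator has success probability $o(1)$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:loc} and~\ref{thm:glob}]
See Appendices~\ref{app:loc} and~\ref{app:glob}.
\end{proof}

\begin{remark}
Definition~\ref{def:dp} is the standard one, while~\cite{source} states the inequality for single outputs. The proof of Theorem~\ref{thm:loc} uses only single outputs, so Theorem~\ref{thm:window} holds under either definition.
\end{remark}

\section{Numerical Results}

Table~\ref{tab:num} evaluates the formulas; no simulation is involved. For the parameters $h=3$, $a=13$, $b=1$ used in~\cite{source}, condition~\eqref{eq:old} needs $\epsilon\approx2.56$ with $\delta=1/n$. The true threshold is about $0.32$, with $\delta=0$. The right half of the table keeps the same $\alpha$ and $\beta$ and lets the order grow. Pure and approximate privacy separate at $\kappa\approx1.37$, and recovery becomes impossible at $\kappa\approx7.70$.

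\begin{table}[ht]
\centering
\caption{Required $\epsilon$. Left: $h=3$, $b=1$. Right: $h\sim\kappa\log n$, $\alpha=13/4$, $\beta=1/4$.}
\label{tab:num}
\begin{tabular}{c|c|c}
$a$ & \eqref{eq:old}, $\delta=1/n$ & Threshold, $\delta=0$\\ \hline
10 & 2.30 & 0.59\\
13 & 2.56 & 0.32\\
20 & 3.00 & 0.16
\end{tabular}\qquad
\begin{tabular}{c|c|c}
$\kappa$ & Threshold, $\delta=1/n$ & Threshold, $\delta=0$\\ \hline
1 & 0.32 & 0.32\\
3 & 0.32 & 0.72\\
6 & 0.32 & 1.57
\end{tabular}
\end{table}

\section{Conclusion}

For $h=O(\log n)$, the critical budget for private exact recovery of two equal communities is the larger of a local and a global budget. At fixed order only the local budget matters, and we located the transition to within $O(1/\log n)$. At logarithmic order the global budget can make pure DP strictly more costly than approximate DP. We have not determined the limiting success probability inside the window, or whether an efficient mechanism attains the second-order term or the global budget.

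\appendices

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:window}}\label{app:main}

In all appendices, $n$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $H$, $w$ or $A$.

\emph{Theorem~\ref{thm:main}.} Let $\epsilon>\max\{\el(t),\eg(\nu)\}$ and take $w=L^{1/3}$, so that $\log h=o(w)$. If $t\ge t_c$, Theorem~\ref{thm:ach} applies directly. If $t<t_c$, continuity gives $t'\in(t,t_c)$ with $\el(t')<\epsilon$. Then $\delta\ge n^{-t'}$, and Theorem~\ref{thm:ach} applies with $t'$.

If $\epsilon<\el(t)$, choose a finite $t'\in(0,t)$ with $\epsilon<\el(t')$. For every constant $w$, we eventually have $\delta\le n^{-t'}$ and $\epsilon\le\epsilon_{t'}(w)$. Monotonicity and Theorem~\ref{thm:loc} give $\pi_n\to0$. The case $\epsilon<\eg(\nu)$ is Theorem~\ref{thm:glob}. The non-private assertions are contained in Theorems~\ref{thm:loc} and~\ref{thm:glob}.

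\emph{Theorem~\ref{thm:window}.} If $w_n\to\infty$, apply Theorem~\ref{thm:ach} with $w=\min\{w_n,L^{1/3}\}$. Otherwise $w_n$ is at most some constant $w$ along a subsequence, and along it $\limsup\pi_n\le\bar\pi(w)<1$. If $w_n\to-\infty$, then $\limsup\pi_n\le\bar\pi(w)$ for every $w$, so $\pi_n\to0$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Put $z=e^{-A}$ and note that $G(\sigma,H)\le e^{A-\epsilon\rho_\sigma(H)}$. By Lemma~\ref{lem:pack}(i), every $H$ has a labeling $\hat\sigma(H)$ with
\begin{equation}\label{eq:rest}
\sum_{\sigma\ne\hat\sigma(H)}G(\sigma,H)\le Cz^2 .
\end{equation}
The probabilities of the labelings sum to at most $(1-z)(1+Cz^2)\le1$, so the mechanism is well defined.

\emph{Recovery.} If $H\in T_\sigma$, then $\sigma$ is admissible and $\rho_\sigma(H)=0$. The output is then $\sigma$ with probability $(1-z)/(1+z)\to1$. By Lemma~\ref{lem:typical}, $P_\sigma(T_\sigma)\to1$.

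\emph{Privacy of the labelings.} Let $H\triangle H'=\{E\}$, and let $\mathcal B$ be the set of labelings that are admissible for $H$ but not for $H'$. Each $\sigma\in\mathcal B$ satisfies $D_u(\sigma,H)=-K$ for some $u\in E$, or else $\rho_\sigma(H)=\Theta$. By Lemma~\ref{lem:pack}(ii) and~\eqref{eq:key}, the labelings of the first kind have total $G$-weight at most
\[
Che^{A-\epsilon_1(k+K)}\le hn^{-t}e^{-(d_0+d_1)w+O(A)}=o(\delta).
\]
By Lemma~\ref{lem:pack}(iii), those of the second kind have total weight at most $e^{-\epsilon\theta M+o(n)}$. This is $o(\delta)$ because $\epsilon\theta>\kappa\nu$. A kind does not occur if its cutoff is infinite. In all cases, including $\delta=0$,
\begin{equation}\label{eq:bdry}
\sum_{\sigma\in\mathcal B}G(\sigma,H)\le\min\{\delta,1-e^{-\epsilon}\}.
\end{equation}
The same bound holds with $H$ and $H'$ exchanged.

We have $|\rho_\sigma(H)-\rho_\sigma(H')|\le1$. If $\sigma$ is admissible for both inputs, then both $G$ and $1-G$ change by a factor of at most $e^\epsilon$. In particular, $G(\sigma,H)\le e^\epsilon G(\sigma,H')$ for every $\sigma\notin\mathcal B$.

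\emph{Privacy of $\perp$.} Let $\hat\sigma=\hat\sigma(H')$. We claim that
\[
1-G(\hat\sigma,H)\le e^\epsilon\big(1-G(\hat\sigma,H')\big).
\]
This was just shown if $\hat\sigma$ is admissible for both inputs, and it is trivial if $\hat\sigma$ is not admissible for $H'$. In the remaining case, the exchanged form of~\eqref{eq:bdry} gives $1-G(\hat\sigma,H')\ge e^{-\epsilon}$, which proves the claim. Since $z\le e^\epsilon(z-Cz^2)$, inequality~\eqref{eq:rest} now gives
\begin{align*}
\Pr(\cM_{\rm typ}(H)=\perp)&\le z+(1-z)\big(1-G(\hat\sigma,H)\big)\\
&\le e^\epsilon\big[z-Cz^2+(1-z)\big(1-G(\hat\sigma,H')\big)\big]\le e^\epsilon\Pr(\cM_{\rm typ}(H')=\perp).
\end{align*}
Thus every output outside $\mathcal B$ satisfies the $e^\epsilon$ bound, and $\mathcal B$ has probability at most $\delta$ on input $H$. This is Definition~\ref{def:dp}. \qed

\section{Proof of Theorem~\ref{thm:loc}}\label{app:loc}

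Take an optimal mechanism. Apply a uniformly random permutation of the nodes to its input, and undo the permutation on its output. This preserves privacy and the average success probability. The resulting mechanism $\cM$ is equivariant, so it has the same success probability $\pi$ for all $\sigma\in\Sigma$.

We use the following form of group privacy. Suppose that a function on a lattice rectangle satisfies $f(x)\le e^\epsilon f(x')+\delta$ at adjacent points. With $\delta'=\delta/(e^\epsilon-1)$, the function $f+\delta'$ changes by a factor of at most $e^\epsilon$ per step. Hence
\begin{equation}\label{eq:group}
f(x)\ge e^{-\epsilon\|x-x'\|_1}f(x')-\delta'\qquad\text{for all }x,x'.
\end{equation}

Fix $\sigma\in\Sigma$ with communities $V_+$ and $V_-$, and fix $v\in V_+$. Let $X$ count the hyperedges that consist of $v$ and $h-1$ other nodes of $V_+$. Let $Y$ count those that consist of $v$ and $h-1$ nodes of $V_-$. Then $D_v=X-Y$, and Lemma~\ref{lem:tilt} applies by~\eqref{eq:means}. Define
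\[
f(x,y)=P_\sigma(\cM(H)=\sigma\mid X=x,\ Y=y).
\]
The conditional laws at adjacent points can be coupled by adding one uniformly chosen missing hyperedge of the relevant type. Therefore $f$ satisfies~\eqref{eq:group}.

\emph{Step 1: conditioning on a weak node.} For a real number $k$, let $B_u=\{D_u\le k\}$, $Z=\sum_{u\in V_+}\mathbf 1_{B_u}$ and $\pi^{(k)}=P_\sigma(\cM(H)=\sigma\mid B_v)$.

For $u\in V_+\setminus\{v\}$, let $W$ count the hyperedges inside $V_+$ that contain both $u$ and $v$. Then $\EE W=O(hL/n)$, and the variables $W$, $D_u-W$ and $D_v-W$ are independent. It follows that
\[
P_\sigma(B_u\cap B_v)\le P_\sigma(D_v-W\le k)^2\le P_\sigma(B_v)^2/P_\sigma(W=0)^2 .
\]
Thus $\operatorname{Var}Z\le\EE Z+o((\EE Z)^2)$. By equivariance, $\pi^{(k)}-\pi=\operatorname{Cov}(Z,\mathbf 1\{\cM(H)=\sigma\})/\EE Z$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\pi\le\pi^{(k)}+\sqrt{(1-\pi)/\EE Z}+o(1).
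\end{equation}

\emph{Step 2: an unbalanced reference model.} Let $\omega=\sigma^v$. Reversing any node in the larger class of $\omega$ gives a member of $\Sigma$. These $n/2+1$ members are distinct and include $\sigma$. By equivariance, they are equally likely outputs under $P_\omega$. Given $(X,Y)$, the laws $P_\omega$ and $P_\sigma$ coincide. Therefore
\begin{equation}\label{eq:star}
n\,\EE_\omega f(X,Y)\le2 .
\end{equation}
Under $P_\omega$, Lemma~\ref{lem:tilt} applies to the pair $(Y,X)$.

\emph{Step 3: the non-private case.} Let $(\sqrt\alpha-\sqrt\beta)^2<1$ and $k=0$. Inequalities~\eqref{eq:cs} and~\eqref{eq:star} did not use privacy. Lemma~\ref{lem:tilt}(b) at $\lambda_*$ gives $nP_\sigma(B_v)\to\infty$. On $B_v$, the likelihood ratio is
\[
\frac{P_\omega}{P_\sigma}=\Big(\frac{p(1-q)}{q(1-p)}\Big)^{Y-X}\Big(\frac{1-p}{1-q}\Big)^{\binom{n/2}{h-1}-\binom{n/2-1}{h-1}}\ge1-o(1),
\]
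by~\eqref{eq:means}. Now~\eqref{eq:star} gives $\pi^{(0)}nP_\sigma(B_v)\le2+o(1)$. So $\pi^{(0)}\to0$, and~\eqref{eq:cs} gives $\pi\to0$.

\emph{Step 4: the private case.} Let $\epsilon=\epsilon_t(w)$ and $\delta=n^{-t}$. In this step, $A$ is an arbitrary real constant. Put $k=k_0+A$ and $\zeta=(d_0+d_1)w+\el(t)A$.

By Lemma~\ref{lem:tilt} at $\lambda_0$ and~\eqref{eq:Lam}, we have $\EE Z\ge ce^{\lambda_0A}$. Moreover, given $B_v$, the pair $(X,Y)$ is ordered, in the sense of that lemma, with probability $1-o(1)$. Hence some ordered pair $(x_0,y_0)$ satisfies $x_0-y_0\le k$ and $f(x_0,y_0)\ge\pi^{(k)}-o(1)$.

If $(y,x)$ is ordered and $y-x=j$, then $x\le x_0$ and $y\ge y_0$. The $\ell_1$ distance from $(x,y)$ to $(x_0,y_0)$ is then at most $k+j$, and~\eqref{eq:group} gives
\begin{equation}\label{eq:flow}
f(x,y)\ge(\pi^{(k)}-o(1))e^{-\epsilon(k+j)}-Cn^{-t}.
\end{equation}

Suppose that $t<t_c$, and take $j=\lceil k_1\rceil$. By Lemma~\ref{lem:tilt} and~\eqref{eq:Lam}, the pairs in~\eqref{eq:flow} have total $P_\omega$-probability at least $cn^{t-1}$. By~\eqref{eq:key}, $e^{-\epsilon(k+j)}\ge cn^{-t}e^{-\zeta}$. Then~\eqref{eq:star} yields
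\begin{equation}\label{eq:pik}
\pi^{(k)}\le Ce^\zeta+o(1).
\end{equation}

Suppose that $t\ge t_c$, and take all integers $j\in[k_1-2\sqrt L,k_1-\sqrt L]$. For each such $j$, the pairs in~\eqref{eq:flow} have total probability at least $cL^{-1/2}n^{t_c-1}e^{\epsilon_0(j-k_1)}$. By~\eqref{eq:key},
\[
e^{-\epsilon(k+j)}=n^{-t_c}e^{-\zeta-\epsilon_0(j-k_1)+o(1)} .
\]
This exceeds $n^{-t}$ by a factor tending to infinity. So each $j$ contributes at least $cL^{-1/2}e^{-\zeta}(\pi^{(k)}-o(1))$ to the left side of~\eqref{eq:star}. Summing over $j$ gives~\eqref{eq:pik} again.

Combining~\eqref{eq:cs} and~\eqref{eq:pik}, we obtain, for all real $w$ and $A$,
\[
\bar\pi(w)\le Ce^{(d_0+d_1)w+\el(t)A}+Ce^{-\lambda_0A/2}\sqrt{1-\bar\pi(w)} .
\]
If $\bar\pi(w)=1$, letting $A\to-\infty$ gives a contradiction. Letting $w\to-\infty$ and then $A\to\infty$ shows that $\bar\pi(w)\to0$. \qed

\section{Proof of Theorem~\ref{thm:glob}}\label{app:glob}

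Take $\cM$ equivariant as in Appendix~\ref{app:loc}, and suppose that its success probability is bounded below along a subsequence. Let $P_0$ be the law in which every $h$-subset is present independently with probability $q$. Given $N_\sigma$, the laws $P_0$ and $P_\sigma$ coincide. Define
\[
f(j)=P_0(\cM(H)=\sigma\mid N_\sigma=j),\qquad \Phi(j)=\sum_{\tau\in\Sigma}P_0(\cM(H)=\tau,\ N_\tau=j)\le1 .
\]
Under $P_0$, $N_\sigma$ is binomial with $m=|\cI_\sigma|$ trials and mean $(1+o(1))\beta M$. Equivariance and Stirling's formula give, for $\beta M\le j\le2\alpha M$,
\begin{equation}\label{eq:Phi}
\Phi(j)=|\Sigma|\,P_0(N_\sigma=j)f(j)=f(j)\,e^{M[\kappa\log2-J(j/M)]+o(n)} .
\end{equation}
Since $N_\sigma$ concentrates under $P_\sigma$, some $j_0=(\alpha+o(1))M$ has $f(j_0)\ge c$. If $\kappa\log2>J(\alpha)$, this contradicts $\Phi(j_0)\le1$, which proves the non-private assertion.

Now let $\epsilon<\epsilon_g$ and $\epsilon(\alpha-\xi)<\kappa\nu$. The function $f$ satisfies~\eqref{eq:group}, by the same coupling as before. The second inequality makes $\delta$ exponentially smaller than $e^{-\epsilon(\alpha-\xi)M}$. Hence, at $j_1=\lfloor\xi M\rfloor$,
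\begin{equation}\label{eq:start}
f(j_1)\ge e^{-\epsilon(\alpha-\xi)M+o(n)},\qquad \delta\le e^{-cn}\Phi(j_1).
\end{equation}

Below $j_1$, the value $f(j)$ may drop under $\delta$, so~\eqref{eq:group} is no longer useful. We apply privacy to many outputs at once. For a hypergraph $H$ and an $h$-subset $E\notin H$, apply Definition~\ref{def:dp} to $H\cup\{E\}$ and $H$ with
\[
\mathcal O=\{\tau\in\Sigma:\ E\in\cI_\tau,\ N_\tau(H)=j-1\}.
\]
Multiply by $P_0(H\cup\{E\})=\frac q{1-q}P_0(H)$, and sum over $H$ and $E$. The result is
\[
j\,\Phi(j)\le e^\epsilon\frac{q(m-j+1)}{1-q}\,\Phi(j-1)+\delta q\binom nh .
\]
Here $q\binom nh=bM\le n^{C}$. Consequently,
\[
\Phi(j-1)\ge e^{-\epsilon}r_j\big(\Phi(j)-n^C\delta\big),\qquad
r_j=\frac{j(1-q)}{q(m-j+1)}=\frac{P_0(N_\sigma=j-1)}{P_0(N_\sigma=j)} .
\]

Let $x=\beta e^{\epsilon_g}\in(\beta,\alpha)$. The definition of $\epsilon_g$ gives $\kappa\log2-J(x)=\epsilon_g(\alpha-x)>0$, so $x<\xi$. Put $j_2=\lceil xM\rceil$. For $j_2<j\le j_1$, we have $e^{-\epsilon}r_j\ge e^{\epsilon_g-\epsilon}-o(1)\ge1+c$. Starting from~\eqref{eq:start}, downward induction shows that throughout this range
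\[
\Phi(j-1)\ge(1-e^{-cn})e^{-\epsilon}r_j\Phi(j)\ge\Phi(j)\ge\Phi(j_1).
\]
The first inequality says that $f(j-1)\ge(1-e^{-cn})e^{-\epsilon}f(j)$. Therefore $f(j_2)\ge e^{-\epsilon(\alpha-x)M+o(n)}$. By~\eqref{eq:Phi},
\[
\Phi(j_2)\ge e^{(\epsilon_g-\epsilon)(\alpha-x)M+o(n)}>1,
\]
a contradiction. \qed

\section{Auxiliary Lemmas}

Define $\Lambda_\lambda(j)=L^{-1/2}n^{-I(\lambda)}e^{\lambda(j-\psi'(\lambda)L)}$. Substituting the definitions of $k_0$ and $k_1$ gives
\begin{equation}\label{eq:Lam}
n\Lambda_{\lambda_0}(j)=e^{\lambda_0(j-k_0)},\qquad
n\Lambda_{\lambda_1}(j)=n^{\bar t}e^{\lambda_1(j-k_1)}\times
\begin{cases}1,&t<t_c,\\ L^{-1/2},&t\ge t_c.\end{cases}
\end{equation}
The constant $c_t$ is chosen so that the $\log L$ terms cancel in the following product. Uniformly for $|w|\le L^{1/3}$ and $|x|\le3\sqrt L$,
\begin{equation}\label{eq:key}
\epsilon_t(w)\,(k_0+k_1+x)=\bar tL+(d_0+d_1)w+\el(t)\,x+o(1).
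\end{equation}

\begin{lemma}\label{lem:tilt}
Let $X$ and $Y$ be independent binomial variables with success probabilities $O(L/n)$ and means $\alpha L+o(1)$ and $\beta L+o(1)$. Let $D=X-Y$. Call a pair $(x,y)$ \emph{ordered} if $x\ge\sqrt{\alpha\beta}\,L\ge y$.
\begin{itemize}
\item[(a)] $\EE e^{-\lambda D}=(1+o(1))n^{-\psi(\lambda)}$, uniformly for $\lambda\in[0,\lambda_*]$.
\item[(b)] For fixed $\lambda\in(0,\lambda_*]$ and every integer $j$, $\Pr(D=j)\le C\Lambda_\lambda(j)$. If $|j-\psi'(\lambda)L|\le2\sqrt L$, then also $\Pr(D=j)\ge c\Lambda_\lambda(j)$.
\item[(c)] For fixed $\lambda\in(0,\lambda_*)$, $\Pr(D\le j,\ (X,Y)\text{ not ordered})\le CL^{-1/2}\Lambda_\lambda(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the binomial generating function, since $L^2/n\to0$.

Let $\tilde P$ be the law tilted by $e^{-\lambda D}$. By (a), uniformly in $x$ and $y$,
\[
\Pr(X=x,Y=y)=(1+o(1))\sqrt L\,\Lambda_\lambda(x-y)\,\tilde P(X=x,Y=y).
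\]
Under $\tilde P$, the variables are independent binomials with means $\alpha e^{-\lambda}L+o(1)$ and $\beta e^\lambda L+o(1)$. These means differ by $\psi'(\lambda)L+o(1)$. By Stirling's formula, each atom of $X$ or $Y$ has mass at most $CL^{-1/2}$, and each atom within $3\sqrt L$ of the mean has mass at least $cL^{-1/2}$. Convolving the two laws gives (b).

For $\lambda<\lambda_*$, we have $\alpha e^{-\lambda}>\sqrt{\alpha\beta}>\beta e^\lambda$. Chebyshev's inequality gives $\tilde P(\text{not ordered})\le C/L$. Since $\Lambda_\lambda$ is increasing, (c) follows.
\end{proof}

The remaining lemmas are stated under the hypotheses of Theorem~\ref{thm:ach}.

\begin{lemma}\label{lem:typical}
There is a sequence $\eta\to0$, with $\eta\ge1/L$, for which $P_\sigma(T_\sigma)\to1$.
\end{lemma}

\begin{proof}
\emph{(T1).} By Lemma~\ref{lem:tilt}(b) and~\eqref{eq:Lam}, $nP_\sigma(D_v<k)\le Ce^{-\lambda_0A}\to0$. A Chernoff bound gives $P_\sigma(D_v>(2\alpha+2)L)\le n^{-2}$. Next we show that
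\begin{equation}\label{eq:Ephi}
n\,\EE\varphi(D_v)\le Cn^{\bar t}e^{-\epsilon_1(k+k_1)} .
\end{equation}
If $t\ge t_c$, Taylor expansion at $\epsilon_0$ gives $\psi(\epsilon_1)L=(1-t_c)L+\epsilon_1k_1+o(1)$, and Lemma~\ref{lem:tilt}(a) proves~\eqref{eq:Ephi}. If $t<t_c$, Lemma~\ref{lem:tilt}(b) and~\eqref{eq:Lam} give~\eqref{eq:Ephi} with the additional factor
\[
\sum_je^{(\lambda_1-\epsilon_1)(j-k_1)-\lambda_0(j-K)_+}.
\]
This factor is bounded, because $\lambda_1-\epsilon_1$ converges to a point of $(0,\lambda_0)$. By~\eqref{eq:key}, the right side of~\eqref{eq:Ephi} is $e^{-(d_0+d_1)w+O(A)}=o(e^{-3A})$. Markov's inequality completes the proof of (T1).

\emph{(T2).} Let $|S|=s\le2n^{1-\gamma}$. For $2\le j\le h$, the expected number of $S$-linked hyperedges with $|E\cap S|=j$ is at most
\[
2s^j\tbinom{n/2}{h-j}p\le4\alpha Ls\,(3hs/n)^{j-1}.
\]
By independence,
\[
\log\EE\,n^{\gamma\Gamma_S/3}\le4\alpha Ls\,n^{\gamma/3}\sum_{j\ge2}(6hn^{-2\gamma/3})^{j-1}\le s .
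\]
Hence $P_\sigma(\Gamma_S>C_0s)\le(e/n^2)^s$. A union bound over at most $n^s$ sets of each size $s\ge1$ proves (T2).

\emph{(T3).} Let $\tau\in\Sigma$ be at distance $s=xn\le n/2$ from $\sigma$. Then
\begin{equation}\label{eq:overlap}
\frac{|\cI_\sigma\cap\cI_\tau|}{|\cI_\sigma|}\le(1-x)^h+x^h\le(1-x)^{h-1}\le e^{-xh/2}.
\end{equation}
The families $\cI_\sigma\setminus\cI_\tau$ and $\cI_\tau\setminus\cI_\sigma$ have a common size $m'$. Since $1-e^{-y/2}\ge\frac14\min\{1,y\}$, we have $m'p\ge\alpha\ell(s)/5$. Using $\psi(\lambda_*)>1$, we obtain
\[
\EE e^{-\lambda_*(N_\sigma-N_\tau)}\le e^{-m'p\,\psi(\lambda_*)/\alpha}\le e^{-\ell(s)/5}.
\]
Thus (T3) fails for $\tau$ with probability at most $e^{-c_0\ell(s)}$.

For intermediate $s$, we have $\log\binom ns\le s\log(en/s)\le3\gamma sL$. We also have $\log\binom ns=o(M)$. Indeed, $n=o(M)$ if $\kappa=0$, and $s=o(n)$ if $\kappa>0$. Therefore
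\begin{equation}\label{eq:entropy}
\tbinom ns\le e^{3\gamma\ell(s)} .
\end{equation}
Since $3\gamma\le c_0/4$ and $\ell(s)\ge n^{1-2\gamma}$, a union bound proves (T3).

\emph{(T4) and (T5).} Here $\kappa>0$, so $M\sim n/\kappa$. First fix $\eta>0$. The count $N_\sigma$ concentrates around $\alpha M$. For far $\tau$, inequality~\eqref{eq:overlap} shows that $N_\tau(H\cap\cI_\sigma)$ is binomial with mean at most $CMe^{-\sqrt h/2}$. It exceeds $\eta^3M$ with probability at most $(Ce^{-\sqrt h/2}/\eta^3)^{\eta^3M}\le4^{-n}$. A union bound proves (T4).

Each $N_\tau(H\setminus\cI_\sigma)$ is dominated by a binomial variable of mean $(1+o(1))\beta M$. So the first part of (T5) fails with probability at most $2^ne^{-MJ(\xi+\eta)+o(n)}\to0$. The sum in the second part has expectation at most
\[
2^ne^{\beta M(e^{\epsilon_g}-1)+o(n)}=e^{\epsilon_g\alpha M+o(n)},
\]
and Markov's inequality applies. These conclusions hold for every fixed $\eta$, so they also hold when $\eta\to0$ slowly enough.
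\end{proof}

\begin{lemma}\label{lem:add}
Let $H\in T_\sigma$, $|S|\le2n^{1-\gamma}$ and $R\subseteq S$. Then
\begin{align}
N_{\sigma^R}(H)-N_{\sigma^S}(H)&\ge\sum_{v\in S\setminus R}D_v(\sigma,H)-2C_0|S|,\label{eq:add1}\\
\sum_{v\in S}\big|D_v(\sigma^S,H)+D_v(\sigma,H)\big|&\le2C_0|S|.\label{eq:add2}
\end{align}
Moreover, every hypergraph $H'$ satisfies
\begin{equation}\label{eq:hinge}
\rho_\sigma(H')\ge(k-2C_0)|S|+N_{\sigma^S}(H')-N_\sigma(H').
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in S$ and $R'\subseteq S\setminus\{v\}$. A hyperedge $E\ni v$ contributes $0$ or $\pm1$ to $D_v(\tau,H)$, and it contributes $0$ unless $\tau$ is constant on $E\setminus\{v\}$. Its contributions for $\tau=\sigma$ and $\tau=\sigma^{R'}$ can therefore differ only if $E$ is $S$-linked. So $|D_v(\sigma^{R'},H)-D_v(\sigma,H)|$ is at most twice the number of $S$-linked hyperedges through $v$. Summed over $v\in S$, these bounds total $2\Gamma_S\le2C_0|S|$.

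Reversing the nodes of $S\setminus R$ one at a time gives~\eqref{eq:add1}. The identity $D_v(\sigma^S,H)=-D_v(\sigma^{S\setminus\{v\}},H)$ gives~\eqref{eq:add2}. By~\eqref{eq:add1} and (T1), $N_\sigma-N_{\sigma^S}\ge(k-2C_0)|S|$ on $T_\sigma$. This difference changes by at most one per hyperedge, which gives~\eqref{eq:hinge}.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
The following statements hold uniformly over all hypergraphs $H$. The sums range over labelings admissible for $H$.
\begin{itemize}
\item[(i)] For some $\hat\sigma\in\Sigma$, $\ \sum_{\sigma\ne\hat\sigma}e^{-\epsilon\rho_\sigma(H)}\le Ce^{-3A}$.
\item[(ii)] If $K<\infty$, then for every node $u$, $\ \sum_{\sigma:D_u(\sigma,H)=-K}e^{-\epsilon\rho_\sigma(H)}\le Ce^{-\epsilon_1(k+K)}$.
\item[(iii)] If $\Theta<\infty$, at most $e^{o(n)}$ labelings satisfy $\rho_\sigma(H)\le\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
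Write $\rho_\sigma=\rho_\sigma(H)$, and choose $H_\sigma\in T_\sigma$ with $|H\triangle H_\sigma|=\rho_\sigma$. Let $\sigma_0$ minimize $\rho_\sigma$ over all of $\Sigma$. Put $r=\rho_{\sigma_0}$ and $H_0=H_{\sigma_0}$. Then
\begin{equation}\label{eq:tri}
2\rho_\sigma\ge\rho_\sigma+r\ge|H_\sigma\triangle H_0| .
\end{equation}
We divide the labelings according to their distance from $\sigma_0$. A contribution of $e^{-\sqrt n}$ is negligible in both (i) and (ii).

\emph{Step 1: intermediate labelings.} Apply (T3) to both $H_\sigma$ and $H_0$. The values of $N_\sigma-N_{\sigma_0}$ on these two hypergraphs differ by at least $2c_0\ell(s)$. So~\eqref{eq:tri} gives $\rho_\sigma\ge c_0\ell(s)$. By~\eqref{eq:entropy} and the choice of $\gamma$, these labelings contribute at most $e^{-\sqrt n}$.

\emph{Step 2: far labelings and part (iii).} Here $\kappa>0$. We first prove (iii) together with
\begin{equation}\label{eq:globsum}
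\sum_{\sigma\in\Sigma}e^{-\epsilon_g\rho_\sigma}\le e^{o(n)},
\end{equation}
where the sum is over all of $\Sigma$. If $r>\alpha M$, both statements are immediate, because $\Theta<\alpha M$ and $\epsilon_g\alpha\ge\kappa\log2$. Otherwise, define
\[
F=(H\setminus H_0)\cup(H_0\cap\cI_{\sigma_0}),\qquad F_\sigma=F\cap H_\sigma\cap\cI_\sigma,\qquad \mathcal E=\{\sigma:|F_\sigma|\ge\eta M\}.
\]
By (T4), $|F|\le3\alpha M$, and $|F_\sigma\cap F_\tau|\le\eta^3M$ whenever $\sigma$ and $\tau$ are far. Suppose that $\mathcal E$ had $j=\lceil4\alpha/\eta\rceil$ pairwise far members. The union of their sets $F_\sigma$ would have size at least $j\eta M-j^2\eta^3M>3\alpha M$, which is impossible. Hence $O(L)$ balls of radius $n/\sqrt h$ cover $\mathcal E$, and $|\mathcal E|\le e^{o(n)}$.

Each hyperedge of $H_\sigma\cap\cI_\sigma$ is absent from $H$, or lies in $F$, or lies in $H_0\setminus\cI_{\sigma_0}$. For $\sigma\notin\mathcal E$, property (T4) therefore gives
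\[
\rho_\sigma\ge(\alpha-2\eta)M-N_\sigma(H_0\setminus\cI_{\sigma_0}).
\]
The first part of (T5) now gives $\rho_\sigma\ge(\alpha-\xi-3\eta)M$ outside $\mathcal E$. Since $\theta<\alpha-\xi$, this proves (iii). The second part of (T5) gives~\eqref{eq:globsum}.

If $\sigma$ is far from $\sigma_0$, then $N_\sigma(H_0)\le(\xi+\eta+\eta^3)M$, while $N_\sigma(H_\sigma)\ge(\alpha-\eta)M$. By~\eqref{eq:tri}, $\rho_\sigma\ge(\alpha-\xi)M/3$. If $\Theta=\infty$, then $\epsilon>\epsilon_g$, and~\eqref{eq:globsum} bounds the far contribution by $e^{-cn}$. If $\Theta<\infty$, part (iii) gives the same bound for the admissible far labelings.

\emph{Step 3: near labelings.} There are at most $\exp(2Ln^{1-2\gamma})$ near labelings. If $r>n^{1-\gamma}/h$, they contribute at most $e^{-\sqrt n}$, and the proof is complete with any $\hat\sigma$.

So assume that $r\le n^{1-\gamma}/h$. Let $U$ consist of the node $u$, chosen arbitrarily for (i), and all nodes that lie in a hyperedge of $H\triangle H_0$. Then $|U|\le hr+1$. Write an admissible near labeling as $\sigma=\sigma_0^S$ with $|S|<n^{1-2\gamma}$, and abbreviate $D_v=D_v(\sigma_0,H_0)$. All node sets to which we apply Lemma~\ref{lem:add} have size at most $2n^{1-\gamma}$.

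Adding~\eqref{eq:hinge} for $\sigma$ and for $\sigma_0$ gives $\rho_\sigma+r\ge2(k-2C_0)|S|$. Hence
\begin{equation}\label{eq:size}
|S|\le C\rho_\sigma/L .
\end{equation}
For $v\notin U$, admissibility gives $D_v(\sigma,H_0)=D_v(\sigma,H)\ge-K$. Together with~\eqref{eq:add2}, this yields
\begin{equation}\label{eq:excess}
\sum_{v\in S\setminus U}(D_v-K)_+\le2C_0|S| .
\end{equation}

We treat the two sums together, with the following choices.
\begin{itemize}
\item For (i), put $S'=S$ and $\chi=0$. Let $R$ maximize $N_{\sigma_0^R}(H)$ over all $R\subseteq U$.
\item For (ii), put $S'=S\triangle\{u\}$ and $\chi=K$. Let $R$ maximize $N_{\sigma_0^R}(H)$ over the sets $R\subseteq U$ with $R\cap\{u\}=S'\cap\{u\}$.
\end{itemize}
Break ties by a fixed rule. As $\sigma$ varies, $R$ takes one value in (i) and at most two values in (ii). Let $Q=S\triangle R$. Given $R$, the set $Q$ determines $\sigma$. Also, $Q\setminus U=S\setminus U=S'\setminus U$, and $u\in Q$ in (ii).

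In both cases, $N_{\sigma_0^{S'}}(H)-N_\sigma(H)=\chi$, and $S'\cap U$ is a candidate for $R$. The labelings $\sigma_0^{S'\cap U}$ and $\sigma_0^{S'}$ agree on $U$, so the difference of their counts is the same on $H$ as on $H_0$. By~\eqref{eq:add1},
\begin{align*}
N_{\sigma_0^R}(H)-N_\sigma(H)&\ge\chi+N_{\sigma_0^{S'\cap U}}(H_0)-N_{\sigma_0^{S'}}(H_0)\\
&\ge\chi+\sum_{v\in Q\setminus U}D_v-2C_0(|S|+1).
\end{align*}
Since $\sigma^Q=\sigma_0^R$, inequality~\eqref{eq:hinge} gives
\begin{equation}\label{eq:rho}
\rho_\sigma\ge\chi+(k-2C_0)|Q|+\sum_{v\in Q\setminus U}D_v-2C_0(|S|+1).
\end{equation}

Put $y_v=\epsilon_1k$ for $v\in U$, and $y_v=-\log\varphi(D_v)$ for $v\notin U$. Multiply~\eqref{eq:rho} by $\epsilon_1$, and use~\eqref{eq:excess}, \eqref{eq:size} and $r\le\rho_\sigma$. We obtain
\[
\Big(1+\frac CL\Big)\epsilon_1\rho_\sigma\ge\epsilon_1\chi+\frac rL-C+\sum_{v\in Q}(y_v-C).
\]
We have $\chi=O(L)$ and, by (T1), $0\le y_v\le CL$. Dividing by $1+C/L$ therefore changes each of these terms by $O(1)$. Since $\epsilon\ge\epsilon_1$,
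\begin{equation}\label{eq:prod}
e^{-\epsilon\rho_\sigma}\le Ce^{-\epsilon_1\chi-r/(2L)}\prod_{v\in Q}\big(Ce^{-y_v}\big).
\end{equation}
Let $B=\sum_{v\in[n]}Ce^{-y_v}$. By (T1), $B\le Ce^{-3A}+(r+1)n^{-c}$. In particular, $e^{B-r/(2L)}\le Ce^{-r/(4L)}$.

For (i), let $\hat\sigma=\sigma_0^R$ if this labeling is balanced, and choose $\hat\sigma$ arbitrarily otherwise. Every $\sigma\ne\hat\sigma$ has $Q\ne\emptyset$. Summing~\eqref{eq:prod} over nonempty $Q$ gives at most
\[
Ce^{-r/(2L)}(e^B-1)\le CBe^{-r/(4L)}\le Ce^{-3A}+CLn^{-c}\le Ce^{-3A},
\]
where the last step uses $A\le L^{1/6}$.

For (ii), sum~\eqref{eq:prod} over the two values of $R$ and over all $Q\ni u$. Since $y_u=\epsilon_1k$, the result is at most $Ce^{-\epsilon_1(K+k)}e^{B-r/(2L)}\le Ce^{-\epsilon_1(K+k)}$.
\end{proof}

\end{document}
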